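# Attainable states and minimum energy for the bilinear heat equation with supercritical $L^p$ controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all the states that can be attained exactly by $y_t=\Delta y+u(t,x)y$, with Dirichlet conditions on a smooth bounded domain of $\mathbb R^d$, $d\ge2$, when $u\in L^p$ and $1<p<1+d/2$. This covers finite-energy controls in dimension $d\ge3$. Controls are bounded away from the final time, and the endpoint is attained in $L^1$. From a sign-changing state, every integrable target is attainable in any time by a nonnegative control of arbitrarily small norm. Zero is attainable with uniform convergence of the state, by acting on any connected open set where the initial state changes sign. From a nonzero nonnegative state, the attainable targets are the integrable functions $\varphi e^{g-\Psi}$. Here $\varphi$ is the ground state, $g\ge0$ is lower semicontinuous, and $\Psi$ lies in an explicit intersection of two Besov spaces, which is $H^1\cap W^{2/3,3}$ for $p=2$. Both descriptions fail for $p\ge1+d/2$.

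**Key words:** Bilinear systems, endpoint constraint, attainable set, null controllability, minimum energy.

## I. Introduction and the problem statement

When a diffusion process is controlled through its reaction rate, the control multiplies the state. A basic problem is to reach a prescribed profile exactly, at the least cost. Yahyaoui, Lafhim and Ouzahra [19] studied it for abstract bilinear systems with a quadratic cost, assuming that the target is attainable. For the one-dimensional heat equation they checked this assumption through the sufficient conditions of [18], under which the target has the same sign and the same zeros as the initial state. This leaves open which targets a control of finite energy can attain.

Approximate controllability is known between nonnegative states [12], between one-dimensional states with matching sign changes [4], and for some states that change sign across hyperplanes [13]. Exact results concern special targets, such as those of [18] or, for scalar controls, eigensolutions [1, 7]. For bounded controls there are three classical obstructions: the attainable set is meagre (cf. [2]), zero cannot be reached [3], and a target cannot vanish to infinite order [8]. We show that all three disappear for finite-energy controls in dimension $d\ge3$, and we find the attainable set for every initial state.

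Let $\Omega\subset\mathbb R^d$ be bounded, connected and smooth, let $T>0$, and put $\Omega_T=(0,T)\times\Omega$. We consider the system
$$
\dot y=Ay+uy,\qquad y(0)=y_0\in L^2(\Omega),\tag{1}
$$
where

- $A$ is the Dirichlet Laplacian, with semigroup $S(t)$ and ground state $\varphi>0$, $A\varphi=-\lambda_1\varphi$, $\|\varphi\|_2=1$;
- $u$ belongs to the set $\mathcal U_p$ of functions in $L^p(\Omega_T)$ that are bounded on $(0,T')\times\Omega$ for each $T'<T$. The solution on $[0,T)$ is therefore the usual, unique one.

Unless otherwise stated, we assume
$$
d\ge2,\qquad 1<p<1+\frac d2 .\tag{H}
$$
For $p=2$ this means $d\ge3$. The minimum energy problem is
$$
(P)\qquad \min_{u\in U_{ad}}\iint_{\Omega_T}|u|^p,\qquad U_{ad}=\{u\in\mathcal U_p:\ y(T)=y_d\},
$$
where $y(T)$ is a limit in $L^1(\Omega)$.

Several ideas come from earlier work. Concentration makes a potential small in a supercritical norm; this underlies the elliptic counterexamples to unique continuation of Kenig and Nadirashvili [11] and of Koch and Tataru [15]. Mobile point sources were compared with distributed controls by Khapalov [14], and iteration on shrinking time intervals is surveyed in [16]. For positive solutions, $-\log y$ solves a viscous Hamilton–Jacobi equation. Averaging subsolutions along families of paths appears in [6], and their Lebesgue integrability was estimated in [5]. For our equation, Theorem 9 replaces such an estimate by an exact description of the final values.

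Section II treats sign-changing initial states (Theorems 4 and 5), nonnegative initial states (Theorem 9), and then the problem $(P)$ and the sharpness of the exponent (Theorems 10 and 11). Section III contains examples.

## II. Characterisation of the attainable states

### i. Preliminary

**Definition 1.** A control $u\in\mathcal U_p$ *steers* $y_0$ to $y_d\in L^1(\Omega)$ if $y(t)\to y_d$ in $L^1(\Omega)$ as $t\uparrow T$. We then write $y(T)=y_d$ and call $y_d$ *attainable*. A function *changes sign in* $\omega$ if it is positive on a subset of $\omega$ of positive measure and negative on another.

We use the following known facts.

**Heat kernel.** Let $K_t$ be the kernel of $S(t)$ and $G_t$ the Gaussian kernel of $\mathbb R^d$. For $0<t\le1$ we have $0\le K_t(x,\xi)\le G_t(x-\xi)$ and $|\partial_tK_t|+|\nabla_\xi K_t|\le Ct^{-d/2-1}$. Moreover [20],
$$
K_t(x,\xi)\le C\,\frac{\varphi(x)}{\varphi(x)+\sqrt t}\,\frac{\varphi(\xi)}{\varphi(\xi)+\sqrt t}\,G_{Ct}(x-\xi),\tag{2}
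$$
and, for $x,\xi$ in a fixed compact subset of $\Omega$,
$$
K_t(x,\xi)\ge ct^{-d/2}\quad\text{if }|x-\xi|\le4\sqrt t.\tag{3}
$$

**Additive null controllability.** Let $\omega'\Subset\Omega$ be open and nonempty, $0<\tau\le1$ and $z_0\in L^1(\Omega)$. There is a source $f$, supported in $\omega'$, such that
$$
\dot z=Az+f,\quad z(0)=z_0,\quad z(\tau)=0,\qquad \|f\|_\infty\le e^{C/\tau}\|z_0\|_1.\tag{4}
$$
This follows from [9] after free evolution for a time $\tau/2$.

**Besov spaces.** Set
$$
X_p=B^{2-2/p}_{p,p}(\mathbb R^d)\cap B^{(2p-2)/(2p-1)}_{2p-1,\,2p-1}(\mathbb R^d),
$$
so that $X_2=H^1\cap W^{2/3,3}$. Fix $j_0\ge0$, and let $Q$ range over the dyadic cubes of side $\ell_Q=2^{-j}$, $j\ge j_0$. For numbers $h_Q\ge0$ put
$$
\mathcal E(h)=\sum_Q\ell_Q^{\,d+2-2p}\,h_Q^p\max(1,h_Q)^{p-1}.
$$
The atomic and wavelet descriptions of Besov spaces [10, 17] give the following.

- **(B1)** If $\mathcal E(h)<\infty$ and the $\eta_Q$ are the copies of one test function rescaled to $Q$, then $\sum h_Q\eta_Q\in X_p$.
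- **(B2)** Every $\Psi\in X_p$ is a sum $\sum\Psi_Q$ of continuous functions with $|\Psi_Q|\le h_Q\mathbf 1_{C_0Q}$ and $\mathcal E(h)<\infty$. One expansion in compactly supported wavelets serves both spaces.

If $\mathcal E(h)<\infty$, then $\sum h_Q\mathbf 1_{CQ}\in L^p$ for every $C$. Hence these series converge absolutely almost everywhere.

Our elementary source is constant on a paraboloid. The *bubble* of vertex $(s,\xi)$, radius $r$ and mass $m>0$ is
$$
b=\frac m{|\mathcal P|}\mathbf 1_{\mathcal P},\qquad \mathcal P=\{(t,x):|x-\xi|^2<t-s<r^2\}.
$$
Its *potential* is $z_b(t)=\int_0^tS(t-\sigma)b(\sigma)\,d\sigma$.

**Lemma 2.** For $\xi$ in a compact subset of $\Omega$ and $r$ small,
$$
\iint_{\mathcal P}(b/z_b)^p\le Cr^{d+2-2p},
$$
with $C$ independent of $m$.

**Proof.** Take $s=0$ and $(t,x)\in\mathcal P$. The part of $\mathcal P$ between the times $t/4$ and $t/2$ has measure $ct^{1+d/2}$, and (3) applies to it. Thus $z_b\ge ct\,b$ on $\mathcal P$. The integral is at most $C\int_0^{r^2}t^{d/2-p}dt$, which converges by (H). ∎

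### ii. Initial states that change sign

By Lemma 2, a source is almost free if it has the sign of the state. The next lemma removes this restriction. Two nearby points, one positive and one negative, travel through the control region, and each emits enough mass to keep its sign.

**Lemma 3.** Let $\omega\subset\Omega$ be open and connected, let $\omega'\Subset\omega$, and let $x^+\ne x^-$ be points of $\omega$. There are $\Lambda_0$ and $N$ with the following property. Let $\Lambda\ge\Lambda_0$ and $1/\Lambda\le\tau\le1$, and let $\dot Y=AY+f$ on $(0,\tau)$, with
$$
|Y(0)|\le\Lambda,\qquad |f|\le\Lambda\mathbf 1_{\omega'},\qquad \pm Y(0)\ge1/\Lambda\ \text{ on }B(x^\pm,1/\Lambda).
$$
Then there is a bounded control $u\ge0$, supported in $\omega$, whose solution with $y(0)=Y(0)$ satisfies
$$
\|u\|_p+\sup_{t\le\tau}\|y(t)-Y(t)\|_1+\|y(\tau)-Y(\tau)\|_\infty\le\frac1\Lambda,\qquad |y|+|uy|\le\Lambda^N.
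$$

**Proof.** Constants are independent of $\Lambda$, which is taken large. Put
$$
\theta=\Lambda^{-3},\quad h=\theta^{d+2},\quad v=h^{-d-3},\quad\kappa=h/v,\quad\rho=\kappa^n,\quad r=\rho^{n'},
$$
where $n\ge d+1$ and $n'\ge2$ will be fixed independently of $\Lambda$. Choose a smooth connected $\omega''\Subset\omega$ containing $\overline{\omega'}$ and $x^\pm$. Let $\tau'$ be the largest multiple of $h$ not exceeding $\tau-2\theta$.

**Step 1: two moving sources.** Cover $\omega'$ by $M\le Ch^{-d}$ disjoint cubes $R\subset\omega''$ of side $h$. Divide $(0,\tau')$ into intervals $I$ of length $h$, and divide each $I$ into $M$ equal slots, one for each cube. On the slot of $(I,R)$ set
$$
a(t)=\frac Mh\iint_{I\times R}f,\qquad\text{so that }|a|\le C\Lambda.
$$
A point $\gamma^+(t)$ travels in $\omega''$ to the centre of $R$ during the first fraction $h$ of this slot, and then rests there. Put $\gamma^-=\gamma^++\kappa e_1$.

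The first journey is modified so that $\gamma^\pm(0)=x^\pm$. The point $\gamma^-$ first goes to $x^++\kappa e_1$ while avoiding $B(x^+,\kappa)$, which is possible since $d\ge2$. The two points then move together. All journeys have bounded length, so
$$
|\dot\gamma^\pm|\le v,\qquad|\gamma^+-\gamma^-|\ge\kappa.
$$

Let $s_j=j\rho^2$. For each $j\ge0$ with $s_{j+1}\le\tau'$, let $b_j^\pm$ be the bubble of vertex $(s_j,\gamma^\pm(s_j))$, radius $r$ and mass
$$
\int_{s_j}^{s_{j+1}}\bigl(\Lambda+\max(\pm a,0)\bigr)\,dt\in[\Lambda\rho^2,C\Lambda\rho^2].
$$
These bubbles have disjoint supports. Denote their potentials by $z_j^\pm$, and define
$$
F=\sum_j(b_j^+-b_j^-),\qquad y(t)=S(t)Y(0)+\sum_j(z_j^+-z_j^-)(t).
$$

**Step 2: $y$ is close to $Y$.** For $t'\le\tau'$ and Lipschitz $\zeta$,
$$
\Bigl|\int_0^{t'}\!\!\int\zeta\,(F-f)\Bigr|\le C\Lambda h\,(\|\zeta\|_\infty+\operatorname{Lip}\zeta).\tag{5}
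$$
Indeed, the journeys and the last incomplete interval carry a mass at most $C\Lambda h$. The rest of the mass of $f$ has been displaced by at most $Ch$ in space and time. The two added sources of intensity $\Lambda$ cancel up to a displacement $\kappa$.

Split $y(t)-Y(t)=\int_0^tS(t-s)(F-f)\,ds$ at $t'=\min(\tau',\max(t-\theta,0))$. By (5), the first part is bounded pointwise by $C\Lambda h\theta^{-d/2-1}\le C\Lambda\theta$. The second part covers a time at most $3\theta$, so its $L^1$ norm is at most $C\Lambda\theta$. For $t=\tau$ it involves only $f$, and is bounded pointwise by $3\Lambda\theta$. All these errors are $O(\Lambda^{-2})$.

**Step 3: each bubble sees the right sign.** We claim that
$$
\pm y\ge z_j^\pm+\frac1{4\Lambda}\quad\text{on the support of }b_j^\pm.\tag{6}
$$
The two cases are alike, so let $(t,x)$ lie in the support of $b_j^+$. If $k\rho^2\le\kappa^2$, the bubble $b^-_{j-k}$ is at distance at least $\kappa-v\kappa^2-2r\ge\kappa/2$ from $x$. The Gaussian bound therefore gives
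$$
\sum_iz_i^-(t,x)\le C\Lambda\sum_{k=0}^j\rho^2\min\bigl(\kappa^{-d},(k\rho^2)^{-d/2}\bigr).\tag{7}
$$

Suppose first that $s_j\le\kappa^{d+1}$. Then (7) is at most $C\Lambda\kappa$. Also $|x-x^+|\le1/(2\Lambda)$ and $t\le2\kappa^{d+1}$, so Gaussian decay gives $S(t)Y(0)(x)\ge1/(2\Lambda)$. This proves (6) in this case.

Suppose next that $s_j>\kappa^{d+1}$. For $\rho^2\le k\rho^2\le\kappa^{d+1}$, the bubble $b^+_{j-k}$ is within $vk\rho^2+2r\le\sqrt k\,\rho$ of $x$. Its distance in time from $t$ lies between $k\rho^2/2$ and $2k\rho^2$. By (3) and (7),
$$
(y-z_j^+)(t,x)\ge\Lambda\Bigl(c\int_{\rho^2}^{\kappa^{d+1}}\sigma^{-d/2}d\sigma-C\int_{\kappa^2}^1\sigma^{-d/2}d\sigma-1\Bigr).
$$
For $d=2$, the ratio of the first integral to the second is $n-3/2$. For $d\ge3$ it tends to infinity with $\Lambda$. A large fixed $n$ gives (6).

**Step 4: the control.** Put $u=F/y$ on the bubbles and $u=0$ elsewhere. By (6), $u$ is bounded and nonnegative, and $y$ is the corresponding solution. By (6) and Lemma 2,
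$$
\|u\|_p^p\le C\rho^{-2}r^{d+2-2p}\le\Lambda^{-2p}
$$
for a large fixed $n'$. Finally, $|F|\le C\Lambda r^{-d-2}$ and $|y|\le\Lambda+\|F\|_\infty$ are bounded by a fixed power of $\Lambda$. ∎

**Theorem 4.** Assume (H). Let $\omega\subset\Omega$ be open and connected, and let $y_0$ change sign in $\omega$. Let $Y$ be the mild solution of
$$
\dot Y=AY+f\mathbf 1_\omega,\qquad Y(0)=y_0,\qquad f\in L^1(\Omega_T).
$$
For every $\varepsilon>0$ there is a control $u\in\mathcal U_p$, nonnegative and supported in $\omega$, such that
$$
y(T)=Y(T),\qquad\|u\|_p\le\varepsilon,\qquad\sup_t\|y(t)-Y(t)\|_1\le\varepsilon.
$$
If $\omega=\Omega$, every $y_d\in L^1(\Omega)$ is attained in this way.

**Proof.** Fix $0<t_2<t_3<\dots\uparrow T$, with $t_2\le1$ and steps at most $1$. The time $t_1\le t_2/2$ is chosen below. By (4), an error $e$ at time $t_n$ can be removed by time $t_{n+1}$ with a bounded source supported in a ball of $\omega$. The corresponding trajectory has $L^1$ norm at most $C_n\|e\|_1$, where $C_1$ does not depend on $t_1$. Put $\delta_n=\varepsilon2^{-n-2}/(1+C_n)$.

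We arrange by induction that $y(t_n)$ is continuous on $\overline\Omega$, changes sign in $\omega$, and satisfies $\|y(t_n)-Y(t_n)\|_1\le\delta_n$. For $n=1$, take $u=0$ on $(0,t_1)$ with $t_1$ small.

On $[t_n,t_{n+1}]$ modify $Y$ in three ways.

1. Add the trajectory that removes the error $y(t_n)-Y(t_n)$.
2. Replace $f\mathbf 1_\omega$, within $\delta_{n+1}/3$ in $L^1$, by a bounded source compactly supported in $\omega$.
3. Add $\frac{t-t_n}{t_{n+1}-t_n}\chi$. Here $\chi\in C_c^\infty(\omega)$ consists of two narrow spikes that make the final value change sign in $\omega$, and $\|\chi\|_1\le\delta_{n+1}/3$.

Lemma 3 applies to the new trajectory for all large $\Lambda$, and yields the induction hypothesis at $t_{n+1}$. On this interval we obtain $\|u\|_p\le\delta_{n+1}$ and $\|y-Y\|_1\le C_n\delta_n+\delta_{n+1}\le\varepsilon2^{-n}$. This proves the first assertion.

For the second, write $y_d-S(T)y_0=\sum g_k$ with $g_k\in C_c^\infty(\Omega)$ and $\sum\|g_k\|_1<\infty$. Let $\beta_k(t)$ increase from $0$ to $1$ so close to $T$ that $\|\beta_k\|_1\|\Delta g_k\|_1\le2^{-k}$. Then $Y=S(t)y_0+\sum\beta_k(t)g_k$ has an integrable source and ends at $y_d$. ∎

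For the target zero, the polynomial bound in Lemma 3 gives much stronger convergence.

**Theorem 5.** Assume (H), and let $y_0$ change sign in a connected open set $\omega\subset\Omega$. For every $\varepsilon>0$ there is a control $u\in\mathcal U_p$, nonnegative and supported in $\omega$, such that $\|u\|_p\le\varepsilon$, $uy\in L^\infty(\Omega_T)$, and
$$
\|y(t)\|_\infty\le e^{-1/(T-t)}\quad\text{for }t\text{ close to }T.
$$

**Proof.** Since zero is stationary, we may assume $T\le1$. Fix $\omega'\Subset\omega$ and $\chi\in C_c^\infty(\omega')$, with $|\chi|\le1$ and $\chi=\pm1$ near two points $x^\pm$. Put $t_n=T-1/n$ and $\Lambda_n=e^{n^3}$ for $n\ge n_0$, with $n_0$ large. We construct $u$ so that
$$
\|y(t_n)/a_n-\chi\|_\infty\le\tfrac12,\qquad a_{n_0}=1,\quad a_{n+1}=2a_n/\Lambda_n.\tag{8}
$$

After a short free evolution, the state is continuous and changes sign in $\omega$. By (4) and the addition of a linear ramp, a bounded source takes it to $\chi$ at time $t_{n_0}$. Lemma 3 then gives (8) for $n=n_0$, at a cost at most $\varepsilon/2$.

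Assume (8) for $n$. On $[t_n,t_{n+1}]$, let $Y$ be the null-controlled trajectory starting from $y(t_n)/a_n$, plus the ramp $\frac{t-t_n}{t_{n+1}-t_n}\frac2{\Lambda_n}\chi$. Its source is bounded by $e^{Cn^2}\le\Lambda_n$. Apply Lemma 3 with $\Lambda=\Lambda_n$ and multiply the solution by $a_n$. This gives (8) for $n+1$. On this interval,
$$
\|u\|_p\le\Lambda_n^{-1},\qquad|y|+|uy|\le a_n\Lambda_n^N=e^{-n^4/4+O(n^3)}.
$$
The conclusion follows if $n_0$ is large. ∎

### iii. Nonnegative initial states

In this subsection $y_0\ge0$ and $y_0\ne0$. Nonpositive data are covered by a change of sign. We first show that growth is free.

**Lemma 6.** Let $0\le V\in\mathcal U_p$, and let $\Gamma(t,s)$ be the evolution operator of $A-V$. Let $Y\in C([0,T];L^1(\Omega))$ satisfy $Y(0)=y_0$, $Y(t)\in C(\overline\Omega)$ for $0<t<T$, and
$$
Y(t)\ge\Gamma(t,s)Y(s),\qquad0\le s<t<T.
$$
Then, for every $\varepsilon>0$, some $u\in\mathcal U_p$ with $\|u+V\|_p\le\varepsilon$ steers $y_0$ to $Y(T)$.

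**Proof.** Fix $0<t_1<t_2<\dots\uparrow T$. On $(0,t_1)$ take $u=-V-\delta$, with a small constant $\delta>0$. Then $0<y(t_1)<Y(t_1)$ in $\Omega$.

Suppose that $0<y(t_n)<Y(t_n)$. By Hopf's lemma,
$$
D_n:=Y(t_{n+1})-\Gamma(t_{n+1},t_n)y(t_n)\ge c_n\varphi,\qquad c_n>0.
$$
Choose $0\le\chi\in C_c^\infty(\Omega)$ with $D_n-\chi\ge c_n'\varphi$, $c_n'>0$, and $\|D_n-\chi\|_1\le1/n$. Take $s<t_{n+1}$ close to $t_{n+1}$. Approximate $\chi\,dx$ by finitely many point masses with the same total mass, and replace them by small bubbles with vertices at time $s$. Call their sum $b$. With the choices made in this order, $z_b(t_{n+1})$ is as close to $\chi$ in $C^1(\overline\Omega)$ as we wish.

Let $\dot z=Az-Vz+b$ with $z(t_n)=0$. Then
$$
e^{-C_n(t_{n+1}-s)}z_b\le z\le z_b,
$$
where $C_n$ bounds $V$ on $(0,t_{n+1})$. Put $y(t)=\Gamma(t,t_n)y(t_n)+z(t)$ and $u=-V+b/y$. This control is bounded on $(t_n,t_{n+1})$. By Lemma 2 we can arrange that
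$$
\|b/y\|_p\le\varepsilon2^{-n-1},\qquad0<y(t_{n+1})<Y(t_{n+1}),\qquad\|y(t_{n+1})-Y(t_{n+1})\|_1\le2/n.
$$

It remains to check the intermediate times. The operators $\Gamma$ are contractions in $L^1$, and
$$
\|\Gamma(t,s)w-S(t-s)w\|_1\le\|w\|_\infty\int_s^t\|V(\sigma)\|_1\,d\sigma.
$$
By density, $\Gamma(t,s)Y(T)\to Y(T)$ as $s,t\to T$. Hence $\Gamma(t,t_n)y(t_n)\to Y(T)$ uniformly for $t\in[t_n,t_{n+1}]$. It follows that $\|z(t)\|_1\le\|D_n\|_1\to0$, and so $y(t)\to Y(T)$. ∎

To measure the cost of absorption, introduce
$$
d\mu=\varphi^2dx,\qquad Lw=\varphi^{-2}\operatorname{div}(\varphi^2\nabla w),\qquad P_sw=e^{\lambda_1s}\varphi^{-1}S(s)(\varphi w).
$$
The semigroup $P_s$ is Markov. Its kernel $k_s(x,\xi)$ with respect to $\mu$ is smooth and positive on $\overline\Omega\times\overline\Omega$. If $y$ solves (1) with $u\in\mathcal U_p$, then $\psi=-\log(e^{\lambda_1t}y/\varphi)$ solves
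$$
\psi_t=L\psi-|\nabla\psi|^2-u.\tag{9}
$$
On compact subintervals of $(0,T)$, $y$ is comparable to $\varphi$. There $\psi$ and $\varphi\nabla\psi$ are bounded and $\varphi\psi_t\in L^2$. Thus (9) can be tested in $L^2(\mu)$ against smooth functions without boundary terms. We extend $u$ by zero outside $\Omega_T$.

**Lemma 7.** Let $x\in\Omega$, $0<\sigma\le1$, $0<t_1<t_2<T$ and $\alpha=\frac{3\sigma}{4(t_2-t_1)}$. Then
$$
P_{\sigma/4}\psi(t_2)(x)-P_\sigma\psi(t_1)(x)\le C\frac{(\alpha-1)^2}\alpha+C\int_{t_1}^{t_2}G_{C_*\sigma}*|u(t)|(x)\,dt,
$$
where $C$ and $C_*$ depend only on $\Omega$.

**Proof.** Put $m(t)=k_{\sigma-\alpha(t-t_1)}(x,\cdot)$, so that $m_t=-\alpha Lm$. By (9),
$$
\begin{aligned}
\frac d{dt}\int\psi m\,d\mu&=\int\bigl((\alpha-1)\nabla\psi\cdot\nabla m-|\nabla\psi|^2m-um\bigr)d\mu\\
&\le\frac{(\alpha-1)^2}4\int\frac{|\nabla m|^2}m\,d\mu+\int|u|m\,d\mu\\
&=\frac{(\alpha-1)^2}{4\alpha}\frac d{dt}\int m\log m\,d\mu+\int|u|m\,d\mu.
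\end{aligned}\tag{10}
$$
Let $W_s=s^{d/2}(\varphi(x)+\sqrt s)^2$. The ratio of $\varphi(x)+\sqrt s$ to $\varphi(\xi)+\sqrt s$, and its inverse, are at most $C(1+|x-\xi|/\sqrt s)$. Hence (2) gives
$$
k_s(x,\xi)\varphi(\xi)^2\le CG_{Cs}(x-\xi),\qquad W_sk_s\le C,\qquad\int\sqrt{W_sk_s}\,d\mu\le CW_s.
$$
The first bound controls the last term of (10). Since $|a\log a|\le C\sqrt a$ for bounded $a>0$, the other two give $\int k_s\log k_s\,d\mu=-\log W_s+O(1)$. As $W_\sigma\le CW_{\sigma/4}$, integrating (10) proves the lemma. ∎

Lowering $\log y$ by $h$ on a cube of side $\ell$ has the natural duration $\ell^2/\max(1,h)$. The next lemma shows that the costs of different scales add up.

**Lemma 8.** Let $h_j\ge0$ for $j\ge j_0$. Put $\tau_j=4^{-j}/\max(1,h_j)$ and $E=\sum_j\tau_j(h_j/\tau_j)^p$.

(a) If $w\ge0$ and $h_j\le\int_0^{\tau_j}w$ for all $j$, then $E\le C\int_0^\infty w^p$.

(b) We have
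$$
\int_0^\infty\Bigl[\Bigl(\sum_{\tau_j\ge\tau}\frac{h_j}{\tau_j}\Bigr)^p+\Bigl(\sum_{\tau_j\ge\tau}2^jh_j\Bigr)^{2p}\Bigr]d\tau\le CE.
$$

**Proof.** Let $J_k=\{j:2^{-k-1}<\tau_j\le2^{-k}\}$ and $M_k=\max_{j\in J_k}h_j/\tau_j$, with $M_k=0$ if $J_k$ is empty. At most one $j\in J_k$ has $h_j\le1$. For the others, $h_j/\tau_j$ is comparable to $4^{k-j}$. Summing a geometric series gives
$$
\sum_{j\in J_k}(h_j/\tau_j)^q\le C_qM_k^q\qquad(q>0).\tag{11}
$$
In particular, $E$ is comparable to $\sum2^{-k}M_k^p$.

In case (a) we have $M_k\le2^{k+1}\int_0^{2^{-k}}w$, and Hardy's inequality applies. For (b), note that $2^jh_j\le(h_j/\tau_j)^{1/2}$. Use (11) with $q=1$ and $q=1/2$, and then the discrete Hardy inequality
$$
\sum_n2^{-n}\Bigl(\sum_{k\le n}a_k\Bigr)^q\le C\sum_k2^{-k}a_k^q
$$
with $(a_k,q)=(M_k,p)$ and $(M_k^{1/2},2p)$. ∎

**Theorem 9.** Assume (H), and let $y_0\ge0$, $y_0\ne0$. A function $y_d\in L^1(\Omega)$ is attainable if and only if
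$$
y_d=\varphi\,e^{g-\Psi}\quad\text{a.e. in }\Omega,\tag{12}
$$
with $\Psi\in X_p$ and $g:\Omega\to[0,\infty]$ lower semicontinuous. In particular, the attainable set is the same for all such $y_0$ and all $T>0$.

**Proof.** Steps 1–3 prove necessity, and Steps 4–5 prove sufficiency.

**Step 1: the final value of $\psi$.** Let $u$ steer $y_0$ to $y_d$, and fix $t_0\in(0,T)$. The computation (10) with $\alpha=1$ gives the upper bound in
$$
-e^{\lambda_1T}\frac{y(t)}\varphi\le\psi(t)\le\sup\psi(t_0)+\int_{t_0}^tP_{t-s}|u(s)|\,ds.
$$
Both bounds converge in $L^1(\mu)$ as $t\to T$. Therefore $y_d>0$ a.e., and by Vitali's theorem $\psi(t)$ converges in $L^1(\mu)$ to $\psi_T=-\log(e^{\lambda_1T}y_d/\varphi)$.

**Step 2: a time for each cube.** Choose $j_0$ with $4^{-j_0}<\min(1,T)$. For a dyadic cube $Q$ of generation at least $j_0$, put
$$
U_Q(\tau)=\sup_{x\in Q}G_{C_*\ell_Q^2}*|u(T-\tau)|(x).
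$$
Define $H_Q\ge0$ and $s_Q$ by
$$
H_Q=\int_0^{s_Q}U_Q(\tau)\,d\tau,\qquad s_Q=\frac{\ell_Q^2}{\max(1,H_Q)}.
$$
There is exactly one solution, because the integral is continuous and nonincreasing in $H_Q$.

Let $\mathcal M$ be the Hardy–Littlewood maximal operator in space. Then $U_Q(\tau)\le C\mathcal Mu(T-\tau)(x)$ for every $x\in Q$. Apply Lemma 8(a) to the cubes containing $x$, and integrate in $x$. This gives
$$
\mathcal E(H)\le C\|\mathcal Mu\|_p^p\le C\|u\|_p^p.
$$

We now make the times decrease along nested cubes. Put $\tau_Q=s_Q$ in generation $j_0$. In later generations put $\tau_Q=\min(s_Q,\tau_{\widehat Q}/2)$, where $\widehat Q$ is the parent of $Q$. Set $h_Q=H_Q$ if $\tau_Q=s_Q$, and $h_Q=\ell_Q^2/\tau_Q$ otherwise. In both cases
$$
h_Q\ge H_Q,\qquad\tau_Q=\ell_Q^2/\max(1,h_Q).
$$
In the second case $h_Q>1$, and $\tau_Q=2^{-n}s_R$ for an ancestor $R$ that is $n\ge1$ generations older. It follows that $h_Q=2^{-n}H_R$. For fixed $R$, these cubes contribute to $\mathcal E(h)$ at most
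$$
\sum_{n\ge1}2^{nd}(2^{-n}\ell_R)^{d+2-2p}(2^{-n}H_R)^{2p-1}=\ell_R^{\,d+2-2p}H_R^{2p-1}.
$$
Hence $\mathcal E(h)\le2\mathcal E(H)<\infty$.

**Step 3: the decomposition.** For $x\in\Omega$, let $h_j(x)$ and $\tau_j(x)$ be the numbers attached to the cube of generation $j$ containing $x$. Put
$$
a_j(x)=\bigl(P_{4^{-j}}\psi(T-\tau)\bigr)(x)\Big|_{\tau=\tau_j(x)}.
$$
Apply Lemma 7 with $\sigma=4^{-j}$, $t_1=T-\tau_j$ and $t_2=T-\tau_{j+1}$. Since $\tau_{j+1}\le\tau_j/2$,
$$
\tfrac34\max(1,h_j)\le\alpha\le\tfrac32\max(1,h_j).
$$
Moreover $\alpha=1$ when $h_j,h_{j+1}\le1$. Thus $(\alpha-1)^2/\alpha\le C(h_j+h_{j+1})$ in all cases. The integral in Lemma 7 is at most $h_j$, so
$$
a_{j+1}-a_j\le C_1(h_j+h_{j+1}).\tag{13}
$$

For a.e. $x$ we have $\sum h_j(x)<\infty$. At such a point, $a_j(x)$ has a limit in $[-\infty,\infty)$ by (13), and $\tau_j(x)=4^{-j}$ for large $j$. By Step 1, $P_{4^{-j}}\psi(T-4^{-j})\to\psi_T$ in $L^1(\mu)$. Hence $a_j\to\psi_T$ a.e.

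Take $\eta_Q\ge\mathbf 1_Q$ as in (B1), and put $\tilde h_j=\sum_{\ell_Q=2^{-j}}h_Q\eta_Q$. Let $\eta$ be a test function on $\mathbb R^d$ with $\eta\ge a_{j_0}$ in $\Omega$. Then
$$
\Psi=\eta+C_1\sum_j(\tilde h_j+\tilde h_{j+1})\in X_p,
$$
and almost everywhere in $\Omega$,
$$
\Psi-\psi_T=(\eta-a_{j_0})+\sum_j\bigl[C_1(\tilde h_j+\tilde h_{j+1})-(a_{j+1}-a_j)\bigr].
$$
Each term is nonnegative and continuous outside finitely many hyperplanes. Setting it equal to zero on those hyperplanes makes it lower semicontinuous. The sum $g$ is then lower semicontinuous too. This gives (12), after absorbing the constant $\lambda_1T$ into $\Psi$.

**Step 4: a path to $\Psi$.** Assume (12), and take $j_0$ large, with $4^{-j_0}\le T/3$. Let $\Psi_Q$ and $h_Q$ be given by (B2). Only the cubes for which $C_0Q$ meets $\Omega$ matter. For these, choose $\chi_Q\in C^\infty(\overline\Omega)$ with
$$
\mathbf 1_{C_0Q}\le\chi_Q\le\mathbf 1_{CQ},\qquad|\nabla^i\chi_Q|\le C\ell_Q^{-i}\ \ (i=1,2),\qquad\partial_\nu\chi_Q=0\ \text{ on }\partial\Omega.
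$$
Near the boundary, products of cutoffs in tubular coordinates have these properties. The function $\nabla\varphi\cdot\nabla\chi_Q$ vanishes on $\partial\Omega$ and has gradient $O(\ell_Q^{-2})$. Hence $|L\chi_Q|\le C\ell_Q^{-2}$.

The series $\sum(h_Q\chi_Q-\Psi_Q)$ has nonnegative continuous terms. Adding it to both $g$ and $\Psi$, we may assume that $\Psi=\sum h_Q\chi_Q$ in $\Omega$. Put $\tau_Q=\ell_Q^2/\max(1,h_Q)$ and
$$
\widehat\Psi(t)=\sum_Qh_Q\max\Bigl(0,1-\frac{T-t}{\tau_Q}\Bigr)\chi_Q.
$$
This sum is finite on each $[0,T']$ with $T'<T$, vanishes for $t\le2T/3$, and increases to $\Psi$. Furthermore,
$$
|\widehat\Psi_t|+|L\widehat\Psi|\le C\sum_{\tau_Q\ge T-t}\frac{h_Q}{\tau_Q}\mathbf 1_{CQ},\qquad|\nabla\widehat\Psi|\le C\sum_{\tau_Q\ge T-t}\frac{h_Q}{\ell_Q}\mathbf 1_{CQ}.
$$
A point lies in boundedly many $CQ$ of each generation. Lemma 8(b), integrated in $x$, shows that $\widehat\Psi_t$, $L\widehat\Psi$ and $|\nabla\widehat\Psi|^2$ belong to $L^p(\Omega_T)$.

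**Step 5: adding $g$.** Choose $0=g_0\le g_1\le\cdots$ in $C_c^\infty(\Omega)$ increasing to $g$. Given times $2T/3<t_1<t_2<\dots\uparrow T$, let $\widehat g(t)$ vanish before $t_1$ and interpolate linearly from $g_{n-1}$ to $g_n$ on $[t_n,t_{n+1}]$. If $t_n\to T$ fast enough, then $L\widehat g$ and $|\nabla\widehat g|^2$ belong to $L^p(\Omega_T)$, and
$$
\|e^{g_n}\|_\infty\,\|e^{-\widehat\Psi(t)}-e^{-\Psi}\|_1\le1/n\quad\text{for }t\ge t_n.\tag{14}
$$
Let $\beta(t)$ be smooth, equal to $1$ before $T/3$ and to $0$ after $2T/3$. Define
$$
w=\beta(t)\log\frac{S(t)y_0}\varphi+\widehat g-\widehat\Psi,\qquad Y=\varphi e^w.
$$
By (14) and monotone convergence, $Y(t)\to y_d$ in $L^1$. The function $Y$ solves (1) with the coefficient
$$
u_Y=w_t-Lw-|\nabla w|^2+\lambda_1,
$$
which is bounded on each $(0,T')\times\Omega$. Every term of $u_Y$ belongs to $L^p$, except possibly $\widehat g_t$, and that term is nonnegative. Thus $V=\max(-u_Y,0)\in\mathcal U_p$. By the comparison principle, Lemma 6 applies and shows that $y_d$ is attainable. ∎

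### iv. The problem $(P)$ and the critical exponent

**Theorem 10.** Assume (H).

(a) If $y_0$ changes sign, the infimum in $(P)$ is zero for every $y_d\in L^1(\Omega)$. It is attained only when $y_d=S(T)y_0$.

(b) If $y_0\ge0$, $y_0\ne0$, and $y_d\in L^1(\Omega)$ satisfies (12), then
$$
\inf_{U_{ad}}\iint|u|^p=\inf_{U_{ad}}\iint\max(-u,0)^p.
$$
There is at most one optimal control. If it exists, it is nonpositive and $y_d\le S(T)y_0$.

**Proof.** Part (a) follows from Theorem 4. For (b), apply Lemma 6 to the trajectory of any $u\in U_{ad}$, with $V=\max(-u,0)$. This gives the equality and shows that an optimal control is nonpositive. The bound on $y_d$ follows by comparison.

Let $u_1,u_2$ be optimal, with states $y_1,y_2$. By the Feynman–Kac formula and the Cauchy–Schwarz inequality, $Y=\sqrt{y_1y_2}$ satisfies the hypotheses of Lemma 6 with $V=-(u_1+u_2)/2$. The infimum is therefore at most $\|V\|_p^p$. Strict convexity of $L^p$ forces $u_1=u_2$. ∎

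**Theorem 11.** Let $d\ge1$, without assuming (H).

(a) If $p\ge\max(2,1+d/2)$, the attainable states lie in $L^2(\Omega)$ and in a countable union of compact subsets of $L^1(\Omega)$. Thus, for $d\ge2$, the descriptions in Theorems 4 and 9 fail as soon as $p\ge1+d/2$.

(b) For $p=2$ and $y_0\ne0$, zero is attainable if and only if $d\ge3$ and $y_0$ changes sign.

**Proof.** (a) Put $q=1+d/2$. The Gagliardo–Nirenberg and Young inequalities give
$$
\int_\Omega|u|y^2\le\tfrac12\|\nabla y\|_2^2+C\|u(t)\|_q^q\|y\|_2^2.
$$
So, for $\|u\|_p\le R$, the states are bounded in $L^\infty(0,T;L^2)$, and $uy$ is bounded in $L^2(0,T;L^1)$. Consequently $y(T)\in L^2$ and
$$
\|y(T)-S(\delta)y(T-\delta)\|_1\le C_R\sqrt\delta.
$$
Since $S(\delta)$ is compact, these endpoints form a relatively compact subset of $L^1$. The classes in Theorems 4 and 9 both contain functions outside $L^2$.

(b) For $d\ge3$, use Theorems 5 and 9. For $d\le2$ we use the log-convexity argument of [3] in the norm $|y|_*=\|(-A)^{-1/4}y\|_2$. Put $\mathcal N=\|(-A)^{1/4}y\|_2^2/|y|_*^2$. Since $D((-A)^{1/4})\subset L^4$,
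$$
|uy|_*\le C\|uy\|_{4/3}\le C\|u(t)\|_2\sqrt{\mathcal N}\,|y|_*.
$$
As long as $y\ne0$, it follows that
$$
\mathcal N'\le\frac{|uy|_*^2}{2|y|_*^2}\le C\|u(t)\|_2^2\,\mathcal N,\qquad(\log|y|_*)'\ge-\mathcal N-C\|u(t)\|_2\sqrt{\mathcal N}.
$$
Starting at a small positive time, we find that $\mathcal N$ stays bounded and $|y|_*$ stays bounded below. By (a), $y$ is bounded in $L^2$. Convergence to zero in $L^1$ would then imply weak convergence to zero in $L^2$, and hence $|y|_*\to0$. This is a contradiction. ∎

**Remark 12.** For $p=2$, Theorem 4 has no analogue in which every $L^2$ target is reached with convergence in $L^2$. The compactness argument above applies to all trajectories that remain bounded in $L^2$, and by Baire's theorem their endpoints cannot fill $L^2(\Omega)$. The trajectory of Theorem 5 does belong to $C([0,T];L^2)$, so the full quadratic cost of [19], including $\int\|y\|_2^2\,dt$, is finite along it. We make no claim about this running cost for general targets.

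## III. Examples

In this section $p=2$ and $d\ge3$.

### i. Extinction by a growth term

Let $y_0$ be a second eigenfunction of $A$, and let $\omega$ be any ball in $\Omega$ in which it changes sign. By Theorem 5, a reaction rate $u\ge0$, supported in $\omega$ and of arbitrarily small energy, makes the solution vanish throughout $\Omega$ at time $T$. The state and the reaction term $uy$ remain bounded. By Theorem 11, no control in $\mathcal U_2$ achieves this in the plane.

### ii. A zero of infinite order

Let $y_0\ge0$ be nonzero, $a\in\Omega$ and $\beta>0$. The target
$$
y_d=\varphi\exp(-|x-a|^{-\beta})
$$
is attainable if and only if $\beta<(d-2)/3$. In this range $|x-a|^{-\beta}$ belongs locally to $H^1\cap W^{2/3,3}$. Conversely, (12) gives $|x-a|^{-\beta}\le\Psi$, and $W^{2/3,3}\subset L^{3d/(d-2)}$. The space $H^1$ alone would allow $\beta<(d-2)/2$.

### iii. Discontinuous targets

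Let $y_0\ge0$ be nonzero. Let $E=(\mathcal C\times\mathbb R^{d-1})\cap\Omega$, where $\mathcal C\subset\mathbb R$ is closed and nowhere dense and $|E|>0$. The target $\varphi(2-\mathbf 1_E)$ is attainable, since $\log(2-\mathbf 1_E)$ is nonnegative and lower semicontinuous.

The target $\varphi(1+\mathbf 1_E)$ is not attainable. An $H^1$ function has a representative that is continuous on almost every line parallel to $e_1$. On almost every such line, (12) would make $\mathbf 1_E$ equal a.e. to a lower semicontinuous function. This is impossible on a line that meets $E$ in positive measure, because the complement of $\mathcal C$ is open and dense.

## IV. Conclusion

For $d\ge2$ and $1<p<1+d/2$, we have determined exactly when the endpoint constraint for the bilinear heat equation can be met in $L^1$. If the initial state changes sign, every target is attainable and the infimum of the energy is zero. If it is nonzero and nonnegative, the attainable targets are those given by (12), and there is at most one control of minimum energy. The energy-critical case $d=p=2$ is a natural next question: Theorem 11 shows that its attainable set is meagre, but does not describe it.

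## References

[1] F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, *NoDEA* 29 (2022).

[2] J. M. Ball, J. E. Marsden, M. Slemrod, Controllability for distributed bilinear systems, *SIAM J. Control Optim.* 20 (1982).

[3] C. Bardos, L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973).

[4] P. Cannarsa, G. Floridia, A. Y. Khapalov, Multiplicative controllability for semilinear reaction-diffusion equations with finitely many changes of sign, *J. Math. Pures Appl.* 108 (2017).

[5] P. Cardaliaguet, P. J. Graber, A. Porretta, D. Tonon, Second order mean field games with degenerate diffusion and local coupling, *NoDEA* 22 (2015).

[6] P. Cardaliaguet, L. Silvestre, Hölder continuity to Hamilton–Jacobi equations with superquadratic growth in the gradient and unbounded right-hand side, *Comm. Partial Differential Equations* 37 (2012).

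[7] A. Duca, E. Pozzoli, C. Urbani, On the small-time bilinear control of a nonlinear heat equation: global approximate controllability and exact controllability to trajectories, arXiv:2407.10521.

[8] L. Escauriaza, F. J. Fernández, S. Vessella, Doubling properties of caloric functions, *Appl. Anal.* 85 (2006).

[9] E. Fernández-Cara, E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 17 (2000).

[10] M. Frazier, B. Jawerth, Decomposition of Besov spaces, *Indiana Univ. Math. J.* 34 (1985).

[11] C. E. Kenig, N. Nadirashvili, A counterexample in unique continuation, *Math. Res. Lett.* 7 (2000).

[12] A. Y. Khapalov, Global non-negative controllability of the semilinear parabolic equation governed by bilinear control, *ESAIM Control Optim. Calc. Var.* 7 (2002).

[13] A. Y. Khapalov, Multiplicative controllability of the reaction-diffusion equation on a parallelepiped with finitely many zero hyperplanes, arXiv:2003.00555.

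[14] A. Y. Khapalov, Mobile point controls versus locally distributed ones for the controllability of the semilinear parabolic equation, *SIAM J. Control Optim.* 40 (2001).

[15] H. Koch, D. Tataru, Sharp counterexamples in unique continuation for second order elliptic equations, *J. Reine Angew. Math.* 542 (2002).

[16] F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272.

[17] Y. Meyer, *Wavelets and Operators*, Cambridge University Press, 1992.

[18] M. Ouzahra, Approximate and exact controllability of a reaction-diffusion equation governed by bilinear control, *Eur. J. Control* 32 (2016).

[19] S. Yahyaoui, L. Lafhim, M. Ouzahra, Problem of optimal control for bilinear systems with endpoint constraint, arXiv:2107.12663.

[20] Q. S. Zhang, The boundary behavior of heat kernels of Dirichlet Laplacians, *J. Differential Equations* 182 (2002).
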